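# Constraints on conditioned DAGs and their undecidability

Claude

*Autonomous unpublished manuscript*

**Outline**

1. Introduction
2. Conditioned DAG Models
3. Rank Constraints
4. Gates
5. Feedback
6. Arithmetic
7. Results
8. Summary

## 1. Introduction

### Selection creates dependence

Two unrelated diseases can be associated among hospital patients, simply because either may lead to admission. Many data sets are selected in some such way, and also leave relevant variables unmeasured. Which constraints does a causal graph place on such data?

For unmeasured variables alone, the equality constraints are fully understood. Evans (2014, 2018) showed that, for discrete data, they are those of the nested Markov model: conditional independences and Verma constraints. They can be read from the graph, and the numbers of states play no role. Evans (2014) closes by asking what happens under conditioning.

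We show that there is no comparable answer.

- **The existence of constraints is undecidable.** No algorithm decides whether a given graph imposes, on every finite state space, an equality constraint beyond conditional independence. One hidden variable and two selection variables suffice. In fact, the state spaces without such a constraint can encode any recursively enumerable set (Theorem 9).
- **The constraints are intractable.** For one fixed graph with three observed variables, their degree can be exponential in the number of states of the parent variables, and checking them is NP-hard (Theorem 3).

### Earlier work

Conditional independence under marginalization and selection is described by ancestral graphs (Richardson and Spirtes, 2002). Lauritzen (1998) showed that selection generates all hierarchical log-linear models.

Evans and Didelez (2015) found constraints of a further kind, which depend on the state spaces. The graph in Section 3, and the parameter count for our product gate, go back to them. Armen and Evans (2018) gave reductions and explicit small cases, aiming at a general characterization.

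Carey, Ansanelli, Wolfe and Evans (2025) classified graphs with hidden and selected vertices up to interventional equivalence. Their observation that such vertices can imitate a directed cycle is the basis of Lemma 5.

Known hardness results concern other questions, such as Bayesian scoring under selection (Cooper, 2000) and implication between arbitrary conditional independence statements (Li, 2023). The new step here is to make dimension counts carry out exact integer arithmetic.

## 2. Conditioned DAG Models

### The complete and ordinary models

Let $\mathcal G$ be a DAG with observed vertices $V$, some hidden vertices, and selection vertices $S$. Selection vertices are binary and have no children. Hidden variables have arbitrary state spaces. Each $v\in V$ has $r_v\ge2$ states. We call $r=(r_v)$ the **state space**, and write
$$n_v=r_v-1.$$

The **complete model** $\mathcal M_r(\mathcal G)$ consists of the strictly positive distributions $P(x_V\mid X_S=0)$, where $P$ is Markov to $\mathcal G$ and $P(X_S=0)>0$.

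The **ordinary model** $\mathcal O_r(\mathcal G)\supseteq\mathcal M_r(\mathcal G)$ consists of the strictly positive distributions with $X_A\perp\!\!\!\perp X_B\mid X_C$ whenever $C\cup S$ d-separates $A$ from $B$.

**Definition.** The state space $r$ is **plain** for $\mathcal G$ if these two models have the same Zariski closure. Otherwise some polynomial vanishes on $\mathcal M_r(\mathcal G)$ but not on $\mathcal O_r(\mathcal G)$. We call it an **extra constraint**.

**Theorem (Evans, 2018).** *If $S=\emptyset$, the complete model and the nested Markov model have the same Zariski closure.*

Together with the parametrizations of Evans and Richardson (2014, 2019), this shows that without selection either every $r$ is plain or none is. The graph determines which, by a finite computation.

### Log-linear models

Write $\mathcal F_A$ for the space of real functions that depend only on $x_A$. We use three standard facts (Lauritzen, 1996).

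- The set $C$ d-separates $A$ from $B$ exactly when it separates them in the moral graph of the ancestors of $A\cup B\cup C$.
- A positive $p$ is Markov to an undirected graph exactly when $\log p\in\sum_F\mathcal F_F$, the sum being over cliques (Hammersley–Clifford).
- There is a decomposition $\mathcal F_F=\bigoplus_{A\subseteq F}\Lambda_A$ into mutually orthogonal interaction spaces.

### Dimension

For a positive kernel $k(x_Z\mid x_P)$, define $E_k:\mathcal F_{Z\cup P}\to\mathcal F_P$ by
$$E_kh=\sum_{x_Z}k(x_Z\mid x_P)\,h(x_Z,x_P).$$
This is a projection onto $\mathcal F_P$.

**Lemma 1.** *Let $\mathcal M$ consist of all distributions*
$$p(x)\propto\prod_g k_g(x_{Z_g}\mid x_{P_g})\prod_{B\in\mathcal K}\phi_B(x_B),\tag{1}$$
*where the $k_g$ are positive kernels, the $\phi_B$ are positive functions, and $\mathcal K\ne\emptyset$. Suppose $\mathcal M\subseteq\mathcal O=\{p:\log p\in\mathcal L\}$, where $\mathcal L$ is a sum of spaces $\mathcal F_F$. Put*
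$$T(k)=\sum_g\ker E_{k_g}+\sum_{B\in\mathcal K}\mathcal F_B.$$
*Then $\mathcal M$ and $\mathcal O$ have the same Zariski closure if and only if $T(k)=\mathcal L$ for some choice of kernels. In that case $\mathcal M$ contains a non-empty open subset of $\mathcal O$. Otherwise it has measure zero in $\mathcal O$.*

*Proof.* The derivatives of $\log k_g$ along paths of kernels fill $\ker E_{k_g}$. Those of $\log\phi_B$ fill $\mathcal F_B$. So, in the coordinates $\log p$ modulo constants, the differential of the rational map (1) has image $T(k)$ modulo constants. Hence $\dim\mathcal M=\max_k\dim T(k)-1$.

The model $\mathcal O$ is a manifold of dimension $\dim\mathcal L-1$. Its Zariski closure is irreducible, since it has a rational parametrization. All the claims follow. ∎

**Lemma 2.** *Let $k$ range over the positive kernels $k(x_z\mid x_P)$.*

*(i) The spaces $E_k\mathcal F_z$ are exactly the subspaces of $\mathcal F_P$ that contain the constants and have dimension at most $r_z$.*

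*(ii) Let $H\subseteq\mathcal F_P$ be a subspace containing the constants. Then $\ker E_k+\mathcal F_z+H=\mathcal F_{P\cup\{z\}}$ for some $k$ if and only if $n_z\ge\dim\mathcal F_P-\dim H$.*

*Proof.* The space $E_k\mathcal F_z$ is spanned by the $r_z$ functions $k(j\mid\cdot)$, which sum to one. For any $f_1,\dots,f_{n_z}\in\mathcal F_P$ and small $\varepsilon>0$, we may take $k(j\mid\cdot)=1/r_z+\varepsilon f_j$ for $j\le n_z$. This proves (i). The equality in (ii) is equivalent to $E_k\mathcal F_z+H=\mathcal F_P$, so (ii) follows from (i). ∎

## 3. Rank Constraints

### A collider

Let $\mathcal C$ be the graph
$$a\to z\leftarrow b,\qquad z\to s,$$
with selection on $s$. Write $p_j$ for the matrix $p(\cdot,\cdot,x_z=j)$.

Selection rescales these slices, and $X_a\perp\!\!\!\perp X_b$ in the population. So the population distributions compatible with $p$ correspond to the positive vectors $w$, up to scale, for which
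$$\operatorname{rank}\sum_jw_jp_j\le1.\tag{2}$$
In particular, $p\in\mathcal M_r(\mathcal C)$ exactly when such a $w$ exists.

Below, $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the real solvability of polynomial equations.

**Theorem 3.**

*(i) A table $p$ is in the Zariski closure of $\mathcal M_r(\mathcal C)$ if and only if (2) holds for some non-zero complex $w$.*

*(ii) If $r_z=n_an_b$, this closure is a hypersurface of degree $n_an_b\binom{n_a+n_b}{n_a}$.*

*(iii) Every non-empty compact real algebraic set is homeomorphic to the set of population distributions compatible with some positive $p$.*

*(iv) For positive rational tables, membership of $\mathcal M_r(\mathcal C)$ is $\exists\mathbb R$-complete, and membership of its Zariski closure is NP-hard.*

*Proof.* (i) Consider the complex variety of pairs $(p,[w])$ satisfying (2), with $p$ unnormalized. On the chart $w_1=1$ it is parametrized by
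$$p_1=\xi\eta^{\mathsf T}-\sum_{j>1}w_jp_j,$$
with everything on the right free. The other charts are similar and overlap this one, so the variety is irreducible. Its projection to $p$ is an irreducible cone, and is closed because projective space is complete. A non-empty open set of real parameters makes both $p$ and $w$ positive. The cone over $\mathcal M_r(\mathcal C)$ is therefore dense in this projection.

(ii) The rank-one matrices form a Segre variety of codimension $c=n_an_b$ and degree $\delta=\binom{n_a+n_b}{n_a}$. The projective $(c-1)$-planes meeting it are the zeros of its Chow form, which is irreducible of degree $\delta$ in the Plücker coordinates (Gelfand, Kapranov and Zelevinsky, 1994, Chapter 3).

Substitute the maximal minors of $(p_1,\dots,p_c)$. The resulting polynomial has degree $c\delta$, and its zero set is the cone in (i). It is irreducible, because any factor is $SL_c$-invariant and hence is itself a polynomial in the minors.

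(iii) By adding coordinates for monomials, we may assume that the set $K\subset\mathbb R^m$ is defined by equations of degree at most two. These are affine equations in the entries of $N(t)=(1,t)^{\mathsf T}(1,t)$.

Let $\mathbb A$ be the affine space of real symmetric matrices that have $N_{00}=1$ and satisfy these equations. Its rank-one members are exactly the $N(t)$ with $t\in K$. We can ensure $\dim\mathbb A\ge1$ by adjoining, if necessary, a variable whose square is required to vanish.

Choose a full-dimensional simplex in $\mathbb A$, with vertices $N_1,\dots,N_{r_z}$, whose relative interior contains all these $N(t)$. Let $Q$ be the invertible matrix whose column $0$ consists of ones and whose column $i\ge1$ is $\varepsilon e_i$. For small $\varepsilon$, every $QN_jQ^{\mathsf T}$ is positive. Normalize these slices to a distribution $p$.

A positive $w$ with $\sum_j w_j=1$ now satisfies (2) exactly when it is the vector of barycentric coordinates of some $N(t)$ with $t\in K$. This gives the homeomorphism.

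(iv) If the equations are rational and $K\subseteq[-1,1]^m$, the construction takes polynomial time. Indeed, Gaussian elimination either finds that $\mathbb A$ is empty or selects some matrix entries as coordinates on it. We then take a standard simplex containing the cube $[-1,1]^{\dim\mathbb A}$ in its interior. The resulting $p$ is in the model exactly when $K\neq\emptyset$.

It is $\exists\mathbb R$-complete to decide whether polynomials of degree at most two have a common zero in the unit ball (Schaefer, 2013). The ball can be imposed with one slack variable. This gives hardness, and (2) shows that the problem lies in $\exists\mathbb R$.

For the closure, apply the construction to the NP-complete Partition problem,
$$t_1^2=\dots=t_m^2=1,\qquad \sum_ic_it_i=0\qquad(m\ge2).$$
The $N_j$ are linearly independent. So any non-trivial complex combination of them is a non-zero symmetric matrix with constant diagonal and $\sum_ic_iN_{0i}=0$. If it has rank one, it equals $\xi\xi^{\mathsf T}$ with $\xi_i=\pm\xi_0\ne0$, and $t_i=\xi_i/\xi_0$ solves the instance. By (i), $p$ is in the closure exactly when the instance is solvable. ∎

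For example, a $3\times3\times4$ table obeys a single constraint of degree 24, and a $5\times5\times16$ table obeys one of degree 1120. By contrast, the nested constraints of a fixed graph can be checked in polynomial time by summing and dividing tables.

## 4. Gates

The constraints of $\mathcal C$ disappear once $z$ has enough states. We now use such thresholds to compute.

A **gate** consists of an output $z$, its parents $P$, and a family of **selection sets** inside its **scope** $F=P\cup\{z\}$. Every single vertex of $F$ is a selection set. Each selection set $B$ is the parent set of a selection vertex, and so contributes a factor $\phi_B$.

The gate is **full** at $r$ if
$$\ker E_k+\sum_B\mathcal F_B=\mathcal F_F$$
for some positive kernel $k(x_z\mid x_P)$.

**Lemma 4.** *The following gates are full exactly under the stated conditions.*

| Gate | Parents | Further selection sets | Condition |
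|---|---|---|---|
| product | $a,b$ | none | $n_z\ge n_an_b$ |
| successor | $a,e,e'$ | $\{a,e\},\{a,e'\}$ | $n_z\ge(n_a+1)n_en_{e'}$ |
| shrink | $a,c$ | $\{c,z\}$ | $n_z\ge n_an_c/(n_c+1)$ |

*Proof.* The first two rows follow from Lemma 2(ii). The codimension of $\mathcal F_a+\mathcal F_b$ in $\mathcal F_{ab}$ is $n_an_b$. That of $\mathcal F_{ae}+\mathcal F_{ae'}$ in $\mathcal F_{aee'}$ is $r_an_en_{e'}$.

The shrink gate is full exactly when $\mathcal F_a+E_k\mathcal F_{cz}=\mathcal F_{ac}$ for some $k$. An array $\lambda(x_a,x_c)$, with columns $\lambda_1,\dots,\lambda_{r_c}$, is orthogonal to the left side exactly when
$$\sum_j\lambda_j=0\qquad\text{and}\qquad\lambda_j\in R_j:=\{k(i\mid\cdot,j):1\le i\le r_z\}^\perp\ \text{ for all }j.$$
So we need the sum of the spaces $R_j$ to be direct.

Each $R_j$ lies in the $n_a$-dimensional space of vectors with sum zero. By Lemma 2(i), it can be any subspace of that space with dimension at least $\max(n_a-n_z,0)$, and the choices for different $j$ are independent. A direct sum is therefore possible exactly when $r_c(n_a-n_z)\le n_a$. This is the stated condition. ∎

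## 5. Feedback

Each gate asks that its output have sufficiently many states. In an acyclic arrangement, all these requests can be met one after another. A single hidden variable lets us close the loop.

### One hidden variable

Let $Z=\{v_1,\dots,v_m\}$, and let $e_0$ and $y$ be two further observed vertices. Take a parentless hidden vertex $u$ with children $Z\cup\{s\}$, where $s\in S$, and set
$$\operatorname{pa}(v_i)=\{e_0,u\},\qquad\operatorname{pa}(s)=\{y,u\}.$$
The vertex $y$ is allowed to be a descendant of $Z$.

**Lemma 5.** *Up to scale, the positive factors obtained from these vertices by setting $X_s=0$ and integrating out $X_u$ are exactly*
$$k(x_Z\mid x_{e_0},x_y)\,\phi(x_y),$$
*where $k$ is a positive kernel and $\phi$ is a positive function.*

*Proof.* The factor is
$$\int P(X_s=0\mid x_y,x_u)\prod_iP(x_{v_i}\mid x_{e_0},x_u)\,dP(x_u).$$
Its sum over $x_Z$ depends only on $x_y$, so it has the stated form.

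Conversely, take $k$ and $\phi\le1$. Let $X_u=(J,(\xi_j)_j)$, where $J$ is uniform on the states of $y$ and, given $J$, we draw $\xi_j\sim k(\cdot\mid j,J)$ for each state $j$ of $e_0$. Put $X_Z=\xi_{X_{e_0}}$, and let $X_s=0$ with probability $\phi(X_y)\mathbb 1\{X_y=J\}$. The factor is then $k\phi/r_y$. ∎

This is the kernel of a product gate with parents $e_0,y$, whose output is the whole block $Z$. Give it the selection sets $Z$, $\{e_0\}$ and $\{y\}$, and call it the **feedback gate**. By Lemma 4, it is full exactly when
$$r_{v_1}\cdots r_{v_m}-1\ \ge\ n_{e_0}n_y.\tag{3}$$

### From terms to graphs

For positive integers $a,c$, define
$$a\oslash c=\Big\lceil\frac{ac}{c+1}\Big\rceil=a-\Big\lfloor\frac a{c+1}\Big\rfloor.$$
A **term** is an expression built from variables $n_1,\dots,n_m$ and the constant $1$, using multiplication, the successor $a\mapsto a+1$, and $\oslash$. All three operations preserve the positive integers and are non-decreasing in each argument.

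Given a term $Y$ containing at least one operation, construct a graph $\mathcal G_Y$ as follows.

1. Replace every occurrence of $n_i$ by $(n_i\cdot1)\cdot1$. Call these two multiplications the inner and outer **padding**.
2. Represent $n_i$ by the vertex $v_i$, and each occurrence of $1$ by a new parentless vertex.
3. Represent each occurrence of an operation by a new vertex, the output of the corresponding gate. Each successor gate receives new parentless vertices $e,e'$.
4. Let $y$ be the vertex for the whole term. Add the feedback gate, with a new parentless $e_0$.

The graph is acyclic and has one hidden vertex.

**Proposition 6.** *Integers $a_1,\dots,a_m\ge2$ extend to a plain state space for $\mathcal G_Y$, with $r_{v_i}=a_i$, if and only if*
$$Y(a_1-1,\dots,a_m-1)<a_1\cdots a_m.\tag{4}$$

*Proof.* **The scopes are the maximal cliques.** Form the bipartite incidence graph between scopes and observed vertices. Deleting $v_1,\dots,v_m$ leaves a tree, so every cycle passes through some $v_i$.

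At least one neighbour of $v_i$ on that cycle is an inner padding gate. From there the cycle must continue to the outer padding gate, and then to the gate that uses its output. This third scope does not contain $v_i$. Hence every cycle contains at least four scopes.

In particular, two scopes share at most one vertex. Let $\mathcal U$ be the undirected graph joining vertices that share a scope. Since no cycle has three scopes, every triangle of $\mathcal U$ lies in one scope. Each edge lies in a unique scope, so every clique lies in one scope as well.

**The two models.** Every vertex is an ancestor of $S$, and the observed neighbours of $u$ in the moral graph are $Z\cup\{e_0,y\}$. So d-separation by $C\cup S$ is the same as separation by $C$ in $\mathcal U$. Therefore
$$\mathcal O_r(\mathcal G_Y)=\{p:\log p\in\mathcal L\},\qquad\mathcal L=\sum_g\mathcal F_{F_g},$$
where $F_g$ is the scope of gate $g$.

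By Lemma 5, the complete model has the form (1), with one kernel for each gate. The distributions of the parentless vertices are absorbed into the selection factors.

**The gates separate.** Write $T(k)=\sum_gT_g$, where $T_g\subseteq\mathcal F_{F_g}$ is contributed by the kernel and selection sets of $g$. Each $T_g$ contains $\mathcal F_v$ for every $v\in F_g$. Since a set of two or more vertices lies in at most one scope,
$$\mathcal L=\Big(\sum_v\mathcal F_v\Big)\oplus\bigoplus_gI_g,\qquad I_g=\bigoplus_{A\subseteq F_g,\ |A|\ge2}\Lambda_A.$$
The space $T(k)$ has the same decomposition, with $T_g\cap I_g$ in place of $I_g$. The kernels vary independently. By Lemma 1, **$r$ is plain exactly when every gate is full.**

**Counting.** Suppose every gate is full. By Lemma 4, monotonicity and induction, the vertex $z$ of each subterm has $n_z$ at least the value of that subterm at $(a_1-1,\dots,a_m-1)$. So $n_y\ge Y$, and (3) gives (4).

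Conversely, suppose (4) holds. Make the parentless observed vertices binary, and let each $n_z$ equal the value of its subterm. Then every gate is full. ∎

### Examples

- For $Y=n_1+1$, every state space carries an extra constraint.
- For $Y=(1+1)\cdot(n_1\oslash1)=2\lceil n_1/2\rceil$, the extra constraints can be avoided exactly when $v_1$ has an odd number of states.

### Simplification

The graph $\mathcal G_Y$ has many selection vertices, but two are enough. Keep the vertex $s$ of Lemma 5. Replace each other selection vertex, with parent set $B$, by two observed vertices and the edges
$$B\to t_B\to t'_B\to s_0.$$
Here $s_0$ is a single new selection vertex. Call the result $\mathcal G'_Y$.

**Lemma 7.** *A state space is plain for $\mathcal G_Y$ if and only if it extends to one that is plain for $\mathcal G'_Y$.*

*Proof.* Let $D$ be the set of all the $t'_B$. Every clique involving a new vertex lies in some $B\cup\{t_B\}$, in some $\{t_B,t'_B\}$, or in $D$. So the new ordinary model is log-linear, with space $\mathcal L+\mathcal N$, where
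$$\mathcal N=\mathcal F_D+\sum_B\big(\mathcal F_{B\cup\{t_B\}}+\mathcal F_{\{t_B,t'_B\}}\big).$$
The new complete model again has the form (1). Its space $T'$ from Lemma 1 satisfies $T'\subseteq T+\mathcal N$.

Suppose $T'=\mathcal L+\mathcal N$. Averaging uniformly over the new variables fixes $\mathcal L$ and $T$, and maps $\mathcal N$ into $\sum_B\mathcal F_B\subseteq T$. Hence $T=\mathcal L$.

Conversely, suppose $T=\mathcal L$. Give both $t_B$ and $t'_B$ as many states as $X_B$. We have $\mathcal F_D\subseteq T'$. Apply Lemma 2(ii), with $H$ the constants, first to $t'_B$ and then to $t_B$. This gives kernels for which $\mathcal N\subseteq T'$. Since $\mathcal N$ contains every $\mathcal F_B$, we obtain $T'=T+\mathcal N=\mathcal L+\mathcal N$. ∎

## 6. Arithmetic

Proposition 6 supplies only one inequality, and its left side is monotone. The rounding in $\oslash$ nevertheless allows it to express a whole system of equations.

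Define the term $\Delta(a,c)=a\oslash(a\oslash c)$. Then
$$\Delta(a,c)=\begin{cases}a-1,&c<a,\\ a,&c\ge a.\end{cases}\tag{5}$$
Indeed, if $c\ge a$, then $a\oslash c=a$ and $a\oslash a=a$. If $c<a$, then $b=a\oslash c$ satisfies $a/2\le b\le a-1$. Hence $\lfloor a/(b+1)\rfloor=1$, and $a\oslash b=a-1$.

**Lemma 8.** *Let $\Sigma$ be a finite system in integer unknowns $a_1,\dots,a_m\ge2$, whose equations have the forms*
$$a_ia_j=a_l\quad(i\ne j)\qquad\text{and}\qquad a_i+1=a_l.$$
*One can construct a term $Y$ such that (4) holds exactly for the solutions of $\Sigma$.*

*Proof.* Put $a_i=n_i+1$ and $\pi=a_1\cdots a_m$. These are terms. So are $\pi/a_l$ and $\pi/(a_ia_j)$ for $i\ne j$, being products of the remaining unknowns.

The equation $a_ia_j=a_l$ is equivalent to
$$a_ia_j\cdot\frac\pi{a_l}\le\pi\qquad\text{and}\qquad a_l\cdot\frac\pi{a_ia_j}\le\pi.$$
The equation $a_i+1=a_l$ is equivalent to
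$$(a_i+1)\cdot\frac\pi{a_l}\le\pi\qquad\text{and}\qquad n_l\cdot\frac\pi{a_i}\le\pi.$$
So $\Sigma$ is equivalent to $c_1\le\pi,\dots,c_q\le\pi$, for certain terms $c_j$.

Define
$$y_0=\pi,\qquad y_j=\Delta(y_{j-1}+1,\,c_j),\qquad Y=\Delta(y_q,1).$$
By (5), $y_j=y_{j-1}+\mathbb 1\{c_j>y_{j-1}\}$. Thus $y_q=\pi$ if all the inequalities hold. Otherwise the first failure raises the sequence above $\pi$, and it never decreases. Since $y_q\ge2$, we have $Y=y_q-1$. So $Y<\pi$ exactly when $\Sigma$ holds. ∎

## 7. Results

### Main result

Without selection, the plain state spaces are all or none. Which sets can occur with selection?

**Theorem 9.** *Let $E\subseteq\{2,3,\dots\}^d$ be recursively enumerable. From a program enumerating $E$, one can construct a DAG $\mathcal G$ with one hidden vertex, two selection vertices, and distinguished observed vertices $v_1,\dots,v_d$, such that*
$$E=\Big\{(r_{v_1},\dots,r_{v_d})\ :\ \overline{\mathcal M_r(\mathcal G)}=\overline{\mathcal O_r(\mathcal G)}\Big\},$$
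*where the bars denote Zariski closure.*

### Proof of the main result

We use the solution of Hilbert's tenth problem (see Davis, 1973). Shifting the unknowns gives the following form.

**Theorem (Davis, Putnam, Robinson, Matiyasevich).** *From a program enumerating $E$, one can construct an integer polynomial $f$ such that $a\in E$ if and only if $f(a,b)=0$ for some tuple $b$ of integers at least $2$.*

Write $f=f_+-f_-$, where $f_\pm$ have non-negative coefficients, and consider the equation $2f_++2=2f_-+2$. Both sides are built from the unknowns and the constant $2$ by addition and multiplication. Introduce an unknown for each intermediate value. All these values are at least $2$.

Three substitutions now give a system of the form in Lemma 8.

- The constant $2$ is the unique $t\ge2$ with $t+t=t\cdot t$.
- For $c>0$, the equation $a+b=c$ is equivalent to
$$(1+ac)(1+bc)=1+c^2(1+ab).$$
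This identity, due to Robinson (1949), uses only products and successors. Its intermediate values are again at least $2$.
- A square $a\cdot a$ can be replaced by $a\cdot a'$, with the additional equations $a+1=t$ and $a'+1=t$ in new unknowns $a',t$.

The solutions of the resulting system project onto $E$. Let $Y$ be its term from Lemma 8, and take $\mathcal G=\mathcal G'_Y$. Proposition 6 and Lemma 7 give the result. ∎

For instance, there is a single graph whose extra constraints can be avoided exactly when the number of states of $v_1$ is prime.

### Distinguishing between causal models

**Corollary 10.** *Restrict $\mathcal G$ to DAGs with one hidden vertex and two selection vertices.*

*(i) No algorithm decides whether $\mathcal G$ imposes an extra constraint on every state space.*

*(ii) No algorithm decides, given $\mathcal G$ and a DAG $\mathcal H$ with selection but no hidden vertices, whether for every $r$ almost every distribution in $\mathcal M_r(\mathcal H)$ lies outside $\mathcal M_r(\mathcal G)$.*

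*(iii) Among graphs that have a plain state space, the size of the smallest one is not bounded by any computable function of the number of vertices.*

*Proof.* Emptiness of a recursively enumerable set is undecidable, which gives (i).

For (ii), let $\mathcal G$ be as in Theorem 9. Let $\mathcal H$ have parentless observed vertices, and one selection vertex for each maximal clique of the log-linear model $\mathcal O_r(\mathcal G)$. Then $\mathcal M_r(\mathcal H)=\mathcal O_r(\mathcal G)$. By Lemma 1, the property holds exactly when no $r$ is plain.

For (iii), note that for these graphs the plainness of a given $r$ is decidable, by computing the generic rank of the Jacobian of (1). A computable bound would therefore decide whether $E$ is empty. ∎

Part (ii) concerns the complete models, so taking inequality constraints into account does not remove the difficulty.

### Both operations are needed

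Without selection, the question in Corollary 10(i) is decidable by Section 2. It is also decidable without hidden variables.

**Proposition 11.** *Suppose $\mathcal G$ has no hidden vertices. Let $W$ be the set of observed ancestors of $S$, and let $\mathcal A$ consist of the sets $\{v\}\cup\operatorname{pa}(v)$ for $v\in W$ and $\operatorname{pa}(s)$ for $s\in S$. Join two vertices of $W$ if they lie in a common member of $\mathcal A$. Then some state space is plain if and only if every clique of this graph lies in a member of $\mathcal A$.*

*Proof.* Both models consist of products $p(x_W)\prod_{v\in V\setminus W}p(x_v\mid x_{\operatorname{pa}(v)})$, in which the kernels outside $W$ are free. In the ordinary model, the moralization criterion shows that $p(x_W)$ ranges over the log-linear model generated by the cliques. In the complete model, it lies in the log-linear model generated by $\mathcal A$. This proves necessity.

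For sufficiency, choose $r_v\ge\prod_{a\in\operatorname{pa}(v)}r_a$ for all $v\in W$, and work in reverse topological order. Each $v\in W$ has a child in $W\cup S$, so $\mathcal F_v\subseteq T(k)$ by induction. Lemma 2(ii) then gives a kernel at $v$ for which $\mathcal F_{\{v\}\cup\operatorname{pa}(v)}\subseteq T(k)$. Now apply Lemma 1. ∎

## 8. Summary

- Conditioning alone produces constraints of exponential degree that are NP-hard to check, already with three observed variables.
- Whether such constraints are present depends on inequalities between the numbers of states.
- With one hidden variable, these inequalities can express any Diophantine equation.
- Whether a graph always implies more than conditional independence is therefore decidable under marginalization, decidable under conditioning, and undecidable under the two together.

### Algebraic questions

The undecidability comes from asking whether *some* state space is plain. The following questions are not settled here.

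- Is it decidable whether *every* state space is plain?
- Is it decidable whether two conditioned graphs have the same Zariski closure for every state space?
- Does Theorem 9 hold with a single selection vertex, or when no selection vertex has a hidden parent?
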